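\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\def\dref#1{(\ref{#1})}
\def\Lap{\mathcal{L}}
\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Global $H_\infty$ Consensus for
Multi-Agent Systems with Lipschitz Nonlinear Dynamics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.6cm

{\noindent\small {\bf Abstract}: This paper gives a short proof of a
theorem of Li, Liu, Fu and Xie. The theorem says that identical Lipschitz
agents on a balanced, strongly connected directed graph reach global consensus
with a prescribed $H_\infty$ performance, provided that the feedback gain
comes from a certain linear matrix inequality (LMI) and the coupling strength
meets a spectral threshold. The proof evaluates the LMI at one vector per agent
and adds the results. It needs no error system, Kronecker product, Schur
complement or change of basis. The same computation proves their
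disturbance-free theorem for strongly connected graphs. Both theorems are
obtained with the original gains and thresholds, and with exponential
convergence when there is no disturbance. The leader-follower case is also
covered, assuming an undisturbed leader and a diagonal weighting that makes the
symmetric part of the followers' Laplacian block positive definite.\par}

\vskip 0.6cm
\section{Introduction}

Consensus control asks when agents that measure only their differences from
their neighbors come to agree. For integrator agents on directed graphs, the
basic answers are given in \cite{OM,RB}. Disturbance attenuation in networks of
linear agents is studied in \cite{LDC}. Second-order agents with a Lipschitz
nonlinearity are treated in \cite{Yu} by means of a generalized algebraic
connectivity. Li, Liu, Fu and Xie \cite{LLFX} allow Lipschitz agents of any
order and design the protocol from an LMI whose size does not depend on the
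network; see also \cite{LD}. Their Theorem 1 gives global consensus on strongly
connected graphs. Their Theorem 2 adds a prescribed $H_\infty$ performance when
the graph is also balanced.

The simplest proof of the $H_\infty$ theorem known to us is the one in
\cite{LLFX}. It derives the dynamics of the consensus errors, puts them in
Kronecker form, completes a square in the projected disturbance, diagonalizes
two commuting matrices, and takes a Schur complement. Convergence comes from a
separate Lyapunov argument, which relies on graph lemmas quoted from elsewhere.

Several tools from synchronization theory are close to what is done below.
Lu and Chen \cite{LC} measure each state from a weighted mean and use the fact
that terms common to all agents then cancel. Wu \cite{Wu1,Wu2} defines the
connectivity of a directed graph by Rayleigh quotients. Weights other than the
left eigenvector of the Laplacian are used in \cite{Liu}. Scardovi, Arcak and
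Sontag \cite{SAS} combine an incremental property of the agents with Wu's
connectivity to bound the disagreement caused by disturbances on directed
graphs. They work in reduced coordinates, obtain a finite gain rather than a
prescribed one, and need reachability and detectability conditions to
synchronize the states. A related storage-function analysis for undirected
graphs appears in \cite{KD}. Reading an LMI as a dissipation inequality is
standard \cite{Wil,BEFB}.

In this paper, these tools are arranged so that the intermediate constructions
of \cite{LLFX} become unnecessary. None of the tools is new; the contribution is
the shorter argument. It rests on two observations. First, the LMI, evaluated at
a suitable vector, already compares a disturbed agent with an undisturbed one
placed at an arbitrary point. Second, the velocity of the mean state drops out
of the derivative of the Lyapunov function. We may therefore treat the mean as
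that undisturbed agent without ever computing its motion. Adding over the agents
gives one inequality, which contains both convergence and the $H_\infty$ bound.
No result of \cite{LLFX} is used, and the graph facts needed for its two
theorems are proved here.

The paper proceeds as follows. Section 2 fixes the notation and proves the graph
facts. Section 3 contains the main argument and the $H_\infty$ theorem. The
disturbance-free theorem is deduced in Section 4, and a leader is allowed in
Section 5. Two examples are worked out in Section 6, and Section 7 concludes.

\section{Concepts and Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf{1}$ for the all-ones
vector, and $\lambda_{\min}$ for the least eigenvalue of a symmetric matrix.
Inequalities between symmetric matrices refer to definiteness.

The directed graph $\mathcal{G}$ has nodes $1,\cdots,N$, with $N\geq2$. We have
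$a_{ij}>0$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise, with
$a_{ii}=0$. (In \cite{LLFX} the nonzero $a_{ij}$ equal $1$.) Put
$d_i=\sum_ja_{ij}$. The Laplacian is
$\Lap=\mathrm{diag}(d_1,\cdots,d_N)-[a_{ij}]$, so $\Lap\mathbf{1}=0$. The graph
is strongly connected if each node can be reached from each other node along
directed edges, and balanced if $\mathbf{1}^T\Lap=0$.

A {\it weight vector} is an $r\in\mathbf{R}^N$ with positive entries summing to
$1$. For such an $r$, let $R=\mathrm{diag}(r_1,\cdots,r_N)$ and
\begin{equation}\label{ar}
a_r(\Lap)=\min_{r^Tv=0,\;v\neq0}\frac{v^TR\Lap v}{v^TRv}.
\end{equation}

The following lemma is classical \cite{OM,Wu2,Yu}. It serves only to identify
the constants of \cite{LLFX} as positive instances of \dref{ar}.

{\bf Lemma 1}. If $\mathcal{G}$ is strongly connected, then exactly one weight
vector satisfies $r^T\Lap=0$, and for this $r$ the generalized algebraic
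connectivity $a(\Lap):=a_r(\Lap)$ is positive. If $\mathcal{G}$ is also
balanced, then $r=\mathbf{1}/N$ and $a(\Lap)=\lambda_2$, the smallest nonzero
eigenvalue of $\frac12(\Lap+\Lap^T)$.

{\bf Proof.} As $\Lap$ is singular, some $\rho\neq0$ has $\rho^T\Lap=0$. For any
such $\rho$ we get $d_j|\rho_j|\leq\sum_i|\rho_i|a_{ij}$. The two sides have the
same sum over $j$, so equality holds for every $j$. Hence $(|\rho_j|)_j$ is a
left null vector too. Moreover, a zero entry of $\rho$ would spread along the
edges to all nodes, so there is none. Normalizing gives $r$. It is unique, since
two independent left null vectors would have a nonzero combination with a zero
entry. Next, $\sum_ir_ia_{ij}=r_jd_j$ gives
$$2v^TR\Lap v=\sum_{i,j}r_ia_{ij}(v_i-v_j)^2.$$
This is positive unless $v$ is a multiple of $\mathbf{1}$, so $a(\Lap)>0$. In
the balanced case $r=\mathbf{1}/N$, and the identity shows that
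$\frac12(\Lap+\Lap^T)$ is positive semidefinite with kernel spanned by
$\mathbf{1}$. Then \dref{ar} is the Rayleigh formula for $\lambda_2$.
\hfill $\blacksquare$

\section{Global $H_\infty$ Consensus with Disturbances}

The agents and the protocol are
\begin{equation}\label{sys}
\dot x_i=F(x_i)+Bu_i+D_2\omega_i,\qquad
u_i=cK\sum_{j=1}^Na_{ij}(x_i-x_j),\qquad i=1,\cdots,N,
\end{equation}
where $x_i\in\mathbf{R}^n$, the disturbances $\omega_i$ are square integrable on
$[0,\infty)$, and $F(x)=Ax+D_1f(x)$ with
\begin{equation}\label{lip}
\|f(x)-f(x')\|\leq\alpha\|x-x'\|,\qquad\forall\,x,x'\in\mathbf{R}^n.
\end{equation}
The closed loop is globally Lipschitz in the state, so its solutions exist for
all $t\geq0$ and are locally absolutely continuous. Relations involving time
derivatives hold almost everywhere. The performance variables are
$z_i=\frac1N\sum_jC(x_i-x_j)$.

{\bf Definition 1} \cite{LLFX}. The protocol achieves global consensus with
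$H_\infty$ performance $\gamma>0$ if
\begin{itemize}
\item[(1)] for $\omega=0$ and any initial states, $x_i-x_j\to0$ for all $i,j$;
\item[(2)] for zero initial states and any disturbance of nonzero energy,
$$J=\int_0^\infty\sum_{i=1}^N\big(\|z_i\|^2-\gamma^2\|\omega_i\|^2\big)\,dt<0.$$
\end{itemize}

The design below is Algorithm 2 of \cite{LLFX}, with $a_r(\Lap)$ in place of
$\lambda_2$.

{\bf Algorithm 1}. Let $\gamma>0$, and let $r$ be a weight vector with
$a_r(\Lap)>0$.
\begin{itemize}
\item[1)] Find $Q>0$ and $\epsilon>0$ such that
\begin{equation}\label{lmi}
\Theta=\begin{bmatrix}
AQ+QA^T-\epsilon BB^T+\alpha^2D_1D_1^T&Q&QC^T&D_2\\
Q&-I&0&0\\ CQ&0&-I&0\\ D_2^T&0&0&-\gamma^2I
\end{bmatrix}<0,
\end{equation}
and set $K=-\frac12B^TQ^{-1}$.
\item[2)] Take any $c\geq\epsilon/a_r(\Lap)$.
\end{itemize}

Since \dref{lmi} is strict, we can fix $\delta\in(0,\gamma^2)$ with
$\Theta+\delta\,\mathrm{diag}(Q,0,0,I)\leq0$. Define
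$$\bar x=\sum_ir_ix_i,\qquad e_i=x_i-\bar x,\qquad V=\sum_ir_ie_i^TQ^{-1}e_i.$$

{\bf Theorem 1}. Suppose that $a_r(\Lap)>0$ and that \dref{lmi} is feasible.
Under the protocol of Algorithm 1, every solution of \dref{sys} satisfies
\begin{equation}\label{main}
\dot V+\delta V+\sum_ir_i\|Ce_i\|^2\leq(\gamma^2-\delta)\sum_ir_i\|\omega_i\|^2.
\end{equation}

{\bf Proof.} Put $\xi_i=Q^{-1}e_i$ and $y_i=B^T\xi_i$. Evaluating the quadratic
form of $\Theta+\delta\,\mathrm{diag}(Q,0,0,I)$ at the vector
$(\xi_i,e_i,Ce_i,\omega_i)$ gives
\begin{multline}\label{one}
2\xi_i^T(Ae_i+D_2\omega_i)+\big[\alpha^2\|D_1^T\xi_i\|^2+\|e_i\|^2\big]
+\delta e_i^T\xi_i+\|Ce_i\|^2\\
\leq\epsilon\|y_i\|^2+(\gamma^2-\delta)\|\omega_i\|^2.
\end{multline}
The bracket is at least $2\alpha\|D_1^T\xi_i\|\|e_i\|$, which by \dref{lip} is
at least $2\xi_i^TD_1(f(x_i)-f(\bar x))$. So the first two terms of \dref{one}
together are at least $2\xi_i^T(\dot x_i-F(\bar x))-2y_i^Tu_i$.

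Because $\sum_ir_i\xi_i=0$, the velocity of $\bar x$ may be replaced by any
vector when $V$ is differentiated. In particular,
\begin{equation}\label{vdot}
\dot V=2\sum_ir_i\xi_i^T(\dot x_i-\dot{\bar x})
=2\sum_ir_i\xi_i^T(\dot x_i-F(\bar x)).
\end{equation}
Summing \dref{one} with the weights $r_i$, we find that the left side of
\dref{main} minus its right side is at most
$\sum_ir_i(\epsilon\|y_i\|^2+2y_i^Tu_i)$. The protocol reads
$2u_i=-c\sum_j\Lap_{ij}y_j$, so this sum equals
\begin{equation}\label{graph}
\epsilon\sum_ir_i\|y_i\|^2-c\sum_{i,j}r_i\Lap_{ij}y_i^Ty_j
\leq\big(\epsilon-c\,a_r(\Lap)\big)\sum_ir_i\|y_i\|^2\leq0.
\end{equation}
Here \dref{ar} was applied to each coordinate of the $y_i$, which is allowed
because $\sum_ir_iy_i=0$. \hfill $\blacksquare$

{\bf Corollary 1} (\cite[Theorem 2]{LLFX}). Let $\mathcal{G}$ be balanced and
strongly connected, and let $Q>0$, $\epsilon>0$ solve \dref{lmi}. With
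$K=-\frac12B^TQ^{-1}$ and $c\geq\epsilon/\lambda_2$, the protocol achieves global
consensus with $H_\infty$ performance $\gamma$.

{\bf Proof.} Take $r=\mathbf{1}/N$. Then $Ce_i=z_i$, and
$a_r(\Lap)=\lambda_2>0$ by Lemma 1. If $\omega=0$, then \dref{main} gives
$V(t)\leq\exp(-\delta t)V(0)$, so each $x_i-x_j=e_i-e_j$ tends to zero
exponentially. If the initial states are zero, then $V(0)=0$. Integrating
\dref{main} over $[0,T]$, using $V\geq0$ and letting $T\to\infty$ gives
$J\leq-\delta\int_0^\infty\sum_i\|\omega_i\|^2dt<0$. \hfill $\blacksquare$

{\bf Remark 1}. The LMI, the Lipschitz bound and the coupling threshold are each
used once. In \cite{LLFX}, the cancellation behind \dref{vdot} is applied to the
nonlinear term of an error system derived beforehand. Applying it to all of
$\dot{\bar x}$ removes the error system. It also leaves the disturbance
unprojected, so there is no projection matrix to diagonalize together with
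$\Lap+\Lap^T$. The evaluation \dref{one} replaces both the Schur complement and
the completion of the square, and the term $\delta V$ replaces the separate
convergence proof.

{\bf Remark 2}. The proof of Theorem 1 does not use $r^T\Lap=0$. Hence
Corollary 1 holds on any directed graph with $a_{\mathbf{1}/N}(\Lap)>0$, with
this number in place of $\lambda_2$. It is the algebraic connectivity of
\cite{Wu1}, which plays the same role in \cite{SAS}.

\section{Global Consensus without Disturbances}

When $\omega=0$, the graph need not be balanced, and Theorem 1 applies with a
different weight vector.

{\bf Corollary 2} (\cite[Theorem 1]{LLFX}). Let $\mathcal{G}$ be strongly
connected, let $\omega=0$, and let $P>0$, $\tau>0$ satisfy
\begin{equation}\label{lmi0}
\begin{bmatrix}AP+PA^T-\tau BB^T+\alpha^2D_1D_1^T&P\\P&-I\end{bmatrix}<0.
\end{equation}
With $K=-\frac12B^TP^{-1}$ and $c\geq\tau/a(\Lap)$, all differences $x_i-x_j$
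tend to zero exponentially, from any initial states.

{\bf Proof.} For $Q=P$, $\epsilon=\tau$, $C=0$, $D_2=0$ and $\gamma=1$, the
matrix $\Theta$ is block diagonal and \dref{lmi} reduces to \dref{lmi0}. With $r$
from Lemma 1, inequality \dref{main} becomes $\dot V\leq-\delta V$.
\hfill $\blacksquare$

\section{Extensions}

Now let agent 1 be a leader: it has no neighbors and $\omega_1=0$. Let $\Lap_1$
be $\Lap$ with its first row and column deleted. The leader takes the place of
the mean.

{\bf Theorem 2}. In this setting, let $G=\mathrm{diag}(g_2,\cdots,g_N)>0$ be such
that $H=\frac12(G\Lap_1+\Lap_1^TG)>0$. Let $Q>0$, $\epsilon>0$ solve \dref{lmi},
and take
$$K=-\tfrac12B^TQ^{-1},\qquad c\geq\frac{\epsilon\max_ig_i}{\lambda_{\min}(H)}.$$
Then \dref{main} holds with $e_i=x_i-x_1$, with $g_i$ in place of $r_i$, and with
all sums, including the one defining $V$, taken over $i\geq2$. In particular,
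$x_i-x_1\to0$ exponentially when $\omega=0$.

{\bf Proof.} Repeat the proof of Theorem 1 with $\bar x=x_1$. Equation
\dref{vdot} holds because $\dot x_1=F(x_1)$. Since $y_1=0$, only $\Lap_1$ enters
\dref{graph}. There, in place of \dref{ar}, use the bound
$$c\,v^TG\Lap_1v\geq c\,\lambda_{\min}(H)\|v\|^2\geq\epsilon\,v^TGv,
\qquad\forall\,v\in\mathbf{R}^{N-1}.$$
\hfill $\blacksquare$

{\bf Remark 3}. Suppose that every follower can be reached from the leader. It
is shown in \cite{ZLQL} that $q=\Lap_1^{-1}\mathbf{1}$ and
$p=(\Lap_1^T)^{-1}\mathbf{1}$ then have positive entries, and that $g_i=p_i/q_i$
gives $H>0$. So Theorem 2 applies to all such graphs. Theorem 3 of \cite{LLFX}
uses $g_i=1/q_i$ instead. Whenever that choice gives $H>0$, Theorem 2 with $C=0$,
$D_2=0$ and $\gamma=1$ recovers it with the same threshold. Lemma 4 of
\cite{LLFX} asserts that this is always so, but that construction is flawed
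(cf.\ \cite{ZLQL}). Example 2 shows that the condition $H>0$ cannot be omitted.
Corollaries 1 and 2 are not affected.

\section{Examples}

All edge weights in this section equal $1$.

{\bf Example 1}. Let node 1 send to every other node, with no further edges.
This graph is neither balanced nor strongly connected. For $\mathbf{1}^Tv=0$,
$$v^T\Lap v=\sum_{k\geq2}v_k(v_k-v_1)=\|v\|^2,$$
so $a_{\mathbf{1}/N}(\Lap)=1$. By Remark 2, if \dref{lmi} is feasible, then any
$c\geq\epsilon$ gives global consensus with $H_\infty$ performance $\gamma$. This
holds for every $N$, and all agents may be disturbed.

{\bf Example 2}. Let the leader send to node 2, and let node 2 send to nodes
$3,\cdots,11$. Then $q=[1,2,\cdots,2]^T$. For $g_i=1/q_i$ and
$v=[2,1,\cdots,1]^T$ we get $v^THv=4-\frac92<0$. The threshold in Algorithm 3 of
\cite{LLFX} is thus negative and admits $c=1$. Take scalar agents with $A=B=1$
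and $D_1=0$. Then $P=1$, $\tau=4$ solve \dref{lmi0} and give $K=-\frac12$, but
$\frac{d}{dt}(x_2-x_1)=\frac12(x_2-x_1)$, so consensus fails.

\section{Conclusion}

This paper has derived the $H_\infty$ consensus theorem of \cite{LLFX} for
balanced, strongly connected graphs, and its disturbance-free theorem for
strongly connected graphs, from the single inequality \dref{main}. The
hypotheses, gains and thresholds are unchanged. The proof consists of one
evaluation of the LMI per agent and one weighted sum. A natural further question
is how to choose the weight vector $r$ so as to minimize the coupling threshold
$\epsilon/a_r(\Lap)$.

\begin{thebibliography}{99}

\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks
of agents with switching topology and time-delays,'' {\it IEEE Transactions on
Automatic Control}, vol. 49, no. 9, pp. 1520--1533, 2004.

\bibitem{RB} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems
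under dynamically changing interaction topologies,'' {\it IEEE Transactions on
Automatic Control}, vol. 50, no. 5, pp. 655--661, 2005.

\bibitem{LDC} Z. Li, Z. Duan, and G. Chen, ``On $H_\infty$ and $H_2$ performance
regions of multi-agent systems,'' {\it Automatica}, vol. 47, no. 4,
pp. 797--803, 2011.

\bibitem{Yu} W. Yu, G. Chen, M. Cao, and J. Kurths, ``Second-order consensus for
multiagent systems with directed topologies and nonlinear dynamics,'' {\it IEEE
Transactions on Systems, Man, and Cybernetics, Part B}, vol. 40, no. 3,
pp. 881--891, 2010.

\bibitem{LLFX} Z. Li, X. Liu, M. Fu, and L. Xie, ``Global $H_\infty$ consensus of
multi-agent systems with Lipschitz non-linear dynamics,'' {\it IET Control Theory
and Applications}, vol. 6, pp. 2041--2048, 2012. Statements are cited from
arXiv:1202.5447.

\bibitem{LD} Z. Li and Z. Duan, {\it Cooperative Control of Multi-Agent Systems:
A Consensus Region Approach}. CRC Press, 2014.

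\bibitem{LC} W. Lu and T. Chen, ``New approach to synchronization analysis of
linearly coupled ordinary differential systems,'' {\it Physica D}, vol. 213,
pp. 214--230, 2006.

\bibitem{Wu1} C. W. Wu, ``Algebraic connectivity of directed graphs,''
{\it Linear and Multilinear Algebra}, vol. 53, no. 3, pp. 203--223, 2005.

\bibitem{Wu2} C. W. Wu, ``On Rayleigh--Ritz ratios of a generalized Laplacian
matrix of directed graphs,'' {\it Linear Algebra and its Applications},
vol. 402, pp. 207--227, 2005.

\bibitem{Liu} X. Liu, ``Synchronization and control for multi-weighted and
directed complex networks,'' arXiv:2103.15230, 2021.

\bibitem{SAS} L. Scardovi, M. Arcak, and E. D. Sontag, ``Synchronization of
interconnected systems with applications to biochemical networks: An
input-output approach,'' {\it IEEE Transactions on Automatic Control}, vol. 55,
no. 6, pp. 1367--1379, 2010.

\bibitem{KD} H. Kim and C. De Persis, ``Adaptation and disturbance rejection for
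output synchronization of incrementally output-feedback passive systems,''
arXiv:1509.03840, 2015.

\bibitem{Wil} J. C. Willems, ``Dissipative dynamical systems, Part I: General
theory,'' {\it Archive for Rational Mechanics and Analysis}, vol. 45,
pp. 321--351, 1972.

\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, {\it Linear
Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{ZLQL} H. Zhang, Z. Li, Z. Qu, and F. L. Lewis, ``On constructing
Lyapunov functions for multi-agent systems,'' {\it Automatica}, vol. 58,
pp. 39--42, 2015.

\end{thebibliography}

\end{document}
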